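# On the Limits of Uniform–Dirac Extremality for Occupancy Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Skorski identified a uniform distribution mixed with one point mass as the worst case for the variance of the missing mass, and suggested that other occupancy numbers may admit a similar description. We determine how far this principle extends, for $n$ IID samples from $m$ symbols.

When $m$ is proportional to $n$ or infinite, it holds to leading order for the mass of the symbols seen $r$ times, for each fixed $r\ge0$, and for their number, for each fixed $r\ge2$. It fails for the number of singletons once $m\ge1.8n$. For fixed linear combinations it loses at most a factor of 5, and this is sharp. For combinations of the counts whose coefficients may depend on $n$ and $m$, the worst loss is $\Theta((1+\log n/\log m)^2)$ for all $n\ge2$ and $m\ge3$. A second uniform component reduces this loss to a constant.

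## I. Introduction

### A. Background

Draw $X_1,\dots,X_n$ independently from a distribution $p$ on an alphabet of size $m\le\infty$, and let $N_s$ count the occurrences of the symbol $s$. The *occupancy counts* and *occupancy masses* are
$$K_r=\sum_s\mathbb I(N_s=r)\quad(r\ge1),\qquad M_r=\sum_sp_s\mathbb I(N_s=r)\quad(r\ge0).$$
Thus $M_0$ is the missing mass and $K_1/n$ is its Good–Turing estimator [2]. Linear combinations of the counts are the "linear estimators" used for entropy, support size and related properties [3].

Let $\mathcal P$ be the set of all distributions on the alphabet. Let $\mathcal P_\ell$ consist of those whose nonzero probabilities, after setting aside one symbol, take at most $\ell$ values. The two-parameter family $\mathcal P_1$ consists of the *Uniform–Dirac* mixtures. For an occupancy statistic $T$, we study the ratio
$$\sup_{\mathcal P}\mathbf{Var}[T]\ \Big/\ \sup_{\mathcal P_1}\mathbf{Var}[T].$$

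### B. Related Work

The closest work is [1], which treats $M_0$ and proposes other occupancy numbers in its conclusion. We take from it the reduction to a Poissonized program and the reading of the optimality conditions as a tangent line. Its variance formula needs a correction (Remark 1), although the extremal shape survives.

The same shape maximizes the expected missing mass [4]. The worst-case squared error of the Good–Turing estimator was studied in [5], [6], [7], and was recently shown to be minimax to first order [8]. The order of the missing mass variance for Markov samples was found in [9]. For higher occupancy numbers, variance bounds and asymptotics in terms of the distribution are available [10], [11]. We know of no earlier work that finds their worst-case distributions or bounds the ratio above.

### C. Summary of Contribution

- For fixed $r$, we show that $K_1$ is the only one of the statistics $K_r,M_r$ whose leading-order maximal variance can exceed that of all Uniform–Dirac mixtures.
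- For fixed linear combinations, we show that three uniform components suffice to leading order and can be necessary. Using one loses a sharp factor of 5, or 4 on an infinite alphabet.
- For arbitrary combinations of counts and $m\ge3$, we construct statistics that lose a factor of order $(1+\log n/\log m)^2$, and prove a matching upper bound.

## II. Results

### A. Variance Formula

A *fixed statistic* is
$$T=\sum_{r\ge1}u_rK_r+n\sum_{r\ge0}v_rM_r,$$
with finitely many nonzero coefficients, none depending on $n$ or $m$. Put $u_0=0$, $h(c,j)=u_j+v_jc$ and $q_r(c)=e^{-c}c^r/r!$. For $N\sim\mathrm{Poisson}(c)$, define
$$F(c)=\mathbf{Var}[h(c,N)],\qquad G(c)=\mathbf{Cov}[h(c,N),N].$$
Both functions are $O(\min\{c,1\})$.

For $0<b\le\infty$, consider the following program over finitely supported measures $\nu\ge0$ on $(0,\infty)$:
$$\sup\ \Phi(\nu)=\int F\,d\nu-\Big(\int G\,d\nu\Big)^2\quad\text{s.t.}\quad\int c\,d\nu\le1,\quad\int d\nu\le b.\tag{1}$$
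An atom of *weight* $x$ at $c$ represents $xn$ symbols of probability $c/n$. Its *mass* is $xc$. Let $V(b)$ be the value of (1), and let $V_\ell(b)$ be the value when at most $\ell$ atoms are allowed. In particular,
$$V_1(b)=\sup_{c>0,\ 0\le w\le\min\{1,bc\}}\Big\{w\frac{F(c)}c-w^2\frac{G(c)^2}{c^2}\Big\}.\tag{2}$$

**Theorem 1 (Reduction).** *For a fixed statistic $T$,*
$$\mathbf{Var}[T]=\sum_sF(np_s)-\frac1n\Big(\sum_sG(np_s)\Big)^2+O(1).\tag{3}$$
*Moreover, for $\ell=1,2,3$,*
$$\sup_{\mathcal P}\mathbf{Var}[T]=nV(m/n)+O(1),\qquad\sup_{\mathcal P_\ell}\mathbf{Var}[T]=nV_\ell(m/n)+O(1).$$
*The implied constants depend only on $T$.*

The main term of (3) is classical in limit theorems for multinomial sums [12]. We need the uniform remainder, of the kind obtained in [5] for the Good–Turing error.

**Remark 1.** For $T=nM_0$ we have $F(c)=c^2e^{-c}(1-e^{-c})$, whereas [1] uses $c^3e^{-c}$. The difference comes from replacing $1-(1-p)^n$ by $np$, which is inaccurate when $np$ is of order one. The maximum $0.477/n$ reported there is too large, since negative correlation gives $\mathbf{Var}[M_0]\le\sum_sp_s^2e^{-np_s}\le1/(en)$. With the corrected $F$, program (2) at $b=\infty$ has value about $0.161$.

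### B. Single Occupancy Numbers

**Theorem 2 (Singletons Are the Only Exception).**

1. *If $T=nM_r$ with $r\ge0$, or $T=K_r$ with $r\ge2$, then $V(b)=V_1(b)$ for every $b$.*
2. *If $T=K_1$, then $V(b)=V_1(b)$ for $b\le5/3$, and $V(b)>V_1(b)$ for $b\ge9/5$. Furthermore,*
$$V(\infty)=\frac{(1+\eta)^2}4\approx0.383,\qquad\text{where }\ \eta=\max_{c>0}\frac{c(1-e^{-c})}{e^c-1+c},$$
$$V_1(\infty)=\max_{c>0}\big\{e^{-c}-(1-c+c^2)e^{-2c}\big\}\approx0.332.$$

On an infinite alphabet, the worst case for $K_1$ puts about 58% of the mass on symbols of probability about $1.25/n$. The rest goes to symbols of probability $o(1/n)$.

### C. Fixed Combinations

**Theorem 3 (Sharp Factor 5).** *For every fixed statistic and every $b$,*
$$V(b)=V_3(b)\le5V_1(b),\qquad V(\infty)=V_2(\infty)\le4V_1(\infty).$$
*Neither 5 nor 4 can be lowered, even for combinations of counts alone. Also, for every $\epsilon>0$, some such combination and some finite $b$ satisfy $V(b)>(7/4-\epsilon)V_2(b)$.*

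### D. Arbitrary Combinations

The coefficients of an estimator usually depend on $n$ and $m$. Let $\Gamma_\ell(n,m)$ be the least constant such that
$$\sup_{\mathcal P}\mathbf{Var}[T]\le\Gamma_\ell(n,m)\sup_{\mathcal P_\ell}\mathbf{Var}[T]$$
for all $T=\sum_{r=1}^nh(r)K_r$ with real coefficients. When $m=\infty$, we read $1/m$ and $1/\log m$ as zero.

**Theorem 4 (Squared-Logarithmic Loss).** *For all $n\ge2$ and $3\le m\le\infty$, with absolute implied constants,*
$$\Gamma_1(n,m)=\Theta\Big(\Big(1+\frac{\log n}{\log m}\Big)^2\Big),\qquad\Gamma_2(n,m)=\Theta(1).$$

The reason is that a Uniform–Dirac mixture compares the slopes of $h$ only at probabilities $x$ and $1-kx$, for an integer $k<m$. Linking two arbitrary probabilities to statistical accuracy can take about $\log n/\log m$ such comparisons, and the slope may drift at each one.

### E. Application: Benchmarking Estimators

The variance factor of a sub-gamma bound is at least the variance [13]. By Theorem 2, any distribution-free bound of this kind for the centered Good–Turing estimator needs a variance factor of at least $0.383/n-O(n^{-2})$. Uniform–Dirac mixtures certify only about $0.332/n$.

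By Theorem 4, when $m\ge\max\{3,n^\delta\}$ with $\delta\in(0,1]$, a two-parameter search finds the worst-case variance of every linear estimator within a factor $O(\delta^{-2})$. No constant factor is possible when $3\le m=n^{o(1)}$.

## III. Preliminaries

The first two lemmas concern program (1).

**Lemma 1 (Few Atoms).** *We have $V=V_3$ and $V(\infty)=V_2(\infty)$. Every feasible measure can be replaced, without decreasing $\int F\,d\nu$, by a feasible one with at most two atoms, or at most one if $b=\infty$.*

*Proof.* Fix the support and the value of $\int G\,d\nu$, and maximize $\int F\,d\nu$ over the weights. This bounded linear program has three constraints besides nonnegativity, so some optimal vertex has at most three nonzero weights. Dropping the constraint on $G$ removes one constraint, and so does taking $b=\infty$. ∎

**Lemma 2 (Tangent Line).** *Let $\nu$ be feasible, $A=\int G\,d\nu$ and $L=F-2AG$. Then $\nu$ is optimal if and only if there are $\lambda,\mu\ge0$ such that:*

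- *$L(c)\le\lambda c+\mu$ for all $c>0$, with equality at the atoms of $\nu$;*
- *$\lambda=0$ if $\int c\,d\nu<1$, and $\mu=0$ if $\int d\nu<b$.*

*Suppose that $\nu$ is optimal and $L$ is positive somewhere. Then $L>0$ at the atoms, and $\mathcal E(c)=cL'(c)/L(c)$, restricted to the atoms, is nondecreasing with values in $[0,1]$.*

*Proof.* For every measure $\nu'$ and every real $A$,
$$\Phi(\nu')=\int(F-2AG)\,d\nu'+A^2-\Big(\int G\,d\nu'-A\Big)^2.\tag{4}$$
This gives sufficiency. If $\nu$ is optimal, differentiating (4) along segments shows that $\nu$ maximizes $\int L\,d\nu'$ over the feasible set. The zero measure satisfies both constraints strictly, so Lagrange multipliers exist [14, §8.3], and they give the stated conditions. Finally, tangency gives $\mathcal E(c)=\lambda c/(\lambda c+\mu)$ at each atom. ∎

Hence an optimal measure has one atom whenever $\mathcal E$ strictly decreases on an interval containing all its atoms.

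**Lemma 3 (Poisson Bounds).** *For $r\ge1$ and $c>0$,*
$$q_r\le(2\pi r)^{-1/2},\qquad(r-c)q_r<0.242,\qquad(c-r)q_r<0.336.$$
*Also $q_1\le1/e$, $(c-1)q_1<0.31$, and $q_r<0.271$ for $r\ge2$.*

*Proof.* The maximum of $q_r$ is $q_r(r)\le(2\pi r)^{-1/2}$, with $q_1(1)=1/e$ and $q_2(2)=2e^{-2}$. For $c=r-t\sqrt r$ with $t\ge0$, we have $q_r(c)\le q_r(r)e^{-t^2/2}$. For $c=r+t\sqrt r$,
$$q_r(c)=q_r(r)\exp\Big(-\int_0^t\frac{u\,du}{1+u/\sqrt r}\Big)\le q_r(r)(1+t)e^{-t}.$$
Now use $te^{-t^2/2}\le e^{-1/2}$ and $t(1+t)e^{-t}<0.841$. The latter function peaks at $t=(1+\sqrt5)/2$. ∎

For Theorem 4 we use Hoeffding's decomposition [15]. Let $T=\sum_sh(N_s)$ with $h(0)=0$, and write $\Delta h(j)=h(j+1)-h(j)$. With $d_j(x)=\mathbb E\,\Delta^jh(\mathrm{Bin}(n-j,x))$,
$$h(N_s)=\sum_{j=0}^nd_j(p_s)\sum_{|U|=j}\ \prod_{i\in U}\big(\mathbb I(X_i=s)-p_s\big).$$
Put $g=d_1$, so that $g'=(n-1)d_2$. Let $R_s$ collect the terms with $j\ge2$. Its variance is $\omega(p_s)$, where
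$$\omega(x)=\sum_{j\ge2}\binom njd_j(x)^2x^j(1-x)^j\ \ge\ \tfrac12x^2(1-x)^2g'(x)^2.\tag{5}$$
Terms of different degrees are orthogonal, so
$$\mathbf{Var}[T]=n\mathbf{Var}[g(p_{X_1})]+\mathbf{Var}\Big[\sum_sR_s\Big].\tag{6}$$
On an infinite alphabet the sums converge in $L^2$, by bounded convergence.

**Lemma 4 (Nonlinear Part).** *Always $\mathbf{Var}[\sum_sR_s]\le2\sum_s\omega(p_s)$. If $p$ consists of $k\ge2$ symbols of probability $x\le1/3$ and one of probability $1-kx\ge0$, then $\mathbf{Var}[\sum_sR_s]\ge k\omega(x)/2$.*

*Proof.* Write $o_s=p_s/(1-p_s)$. For $s\ne t$, the two sums over $|U|=j$ have correlation $(-\sqrt{o_so_t})^j$, and $o_so_t\le1$. Therefore
$$|\mathbf{Cov}[R_s,R_t]|\le\sqrt{o_so_t\,\omega(p_s)\omega(p_t)}\le\frac{p_t\,\omega(p_s)}{2(1-p_s)}+\frac{p_s\,\omega(p_t)}{2(1-p_t)}.$$
Summing over $s\ne t$ proves the first claim.

For the second, put $o=x/(1-x)\le1/2$ and $z=(k-1)o\le1$. The product of $o$ and the odds of the last symbol is $(1-z)/k$. In degree $j\ge2$, minimize the variance over the coefficient of the last symbol. The result is the sum of the $k$ individual variances multiplied by
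$$1+(k-1)(-o)^j-k\Big(\frac{1-z}k\Big)^j\ \ge\ 1-\frac z2-\frac{1-z}2=\frac12.\qquad∎$$

We also use two standard inequalities [13]. The Efron–Stein inequality gives $\mathbf{Var}[T]\le\frac n2\mathbb E(T-T')^2$ for a symmetric statistic $T$, where $T'$ is obtained by resampling $X_n$. The Poisson Poincaré inequality gives $\mathbf{Var}[u(N)]\le c\,\mathbb E(\Delta u(N))^2$ for $N\sim\mathrm{Poisson}(c)$.

## IV. Proofs

### A. Proof of Theorem 1

Since $|T|=O(n)$, we may assume that $n$ is large. Define
$$\rho_i(c)=\frac{n!}{(n-i)!\,n^i}\,e^c(1-c/n)^{n-i}.$$
For $s\ne t$, with $c=np_s$ and $c'=np_t$,
$$\Pr[N_s=i]=q_i(c)\rho_i(c),\qquad\Pr[N_s=i,N_t=j]=q_i(c)q_j(c')\rho_{i+j}(c+c').$$
For fixed $i$, uniformly over $0\le c\le n$,
$$\rho_i(c)=1+\frac{i-(c-i)^2}{2n}+O\Big(\frac{(1+c)^4}{n^2}\Big).$$
For $c\le\sqrt n$ this is Taylor's formula. For larger $c$ it follows from $0\le\rho_i\le e^i$. Consequently,
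$$\rho_{i+j}(c+c')-\rho_i(c)\rho_j(c')=-\frac{(i-c)(j-c')}n+O\Big(\frac{(1+c)^4(1+c')^4}{n^2}\Big).$$

Because $u_0=0$, we have $(1+c)^4\sum_i(|h(c,i)|+h(c,i)^2)q_i(c)=O(c)$. Hence
$$\mathbf{Var}[h(c,N_s)]=F(c)+O(c/n),$$
$$\mathbf{Cov}[h(c,N_s),h(c',N_t)]=-G(c)G(c')/n+O(cc'/n^2).$$
Summing, and using $\sum_snp_s=n$ and $G(c)^2=O(c)$, proves (3).

The main term of (3) is $n\Phi(\nu)$ for $\nu=n^{-1}\sum_{p_s>0}\delta_{np_s}$, where an infinite support is handled by truncation. Adding or deleting one symbol changes this term by $O(1)$. This proves the upper bounds on the suprema.

Conversely, take a feasible $\nu=\sum_{i\le\ell}x_i\delta_{c_i}$. Use $\lfloor nx_i\rfloor$ symbols of probability $c_i/n$, delete one if the alphabet is full, and put the remaining probability on one symbol. The resulting distribution lies in $\mathcal P_\ell$ and has variance $n\Phi(\nu)+O(1)$. Lemma 1 finishes the proof. ∎

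### B. Proof of Theorem 2

For the statistics in part 1, $F/c$ and $G/c$ vanish at $0$ and $\infty$. Take a maximizing sequence with three atoms, and pass to a subsequence along which the masses converge and the locations converge in $[0,\infty]$. Atoms that escape to an endpoint contribute nothing, so an optimal $\nu$ exists.

We use the notation of Lemma 2, with $q=q_r$ and $\theta=c\,\frac d{dc}$. Note that $\theta q=(r-c)q$. In part 1, $L$ will equal $qB$ or $c^2qB$ for an explicit function $B$. In either case, wherever $B>0$,
$$\theta\mathcal E=-c+\frac{\theta^2B}B-\Big(\frac{\theta B}B\Big)^2.\tag{7}$$

#### 1) Counts

Here $F=q(1-q)$, $G=cq'$ and $L=qB$, with $B=1-q-2A(r-c)$. In particular $L(r)>0$.

*First, $A\ge0$.* Otherwise, slide the atoms above $r$ toward $r$, keeping their weights. This preserves feasibility and strictly increases $\int F\,d\nu$, since $q<1/2$. At some moment $\int G\,d\nu$ reaches zero, which contradicts optimality. This argument also applies to $r=1$.

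*Next, $2A\le1/(r+1)$ for $r\ge2$.* Suppose not. Since $A=\int q'\,c\,d\nu$, some atom $c<r$ has $q'(c)\ge A$. At this atom $0<B<1$ and
$$1\ge\mathcal E(c)=r-c+c(2A-q')/B.$$
Lemma 3 gives $q'=(r-c)q_{r-1}/r<0.61/r<2A$, so $r-c<1$. For $r\ge3$ this yields $A<0.271/r$, a contradiction.

For $r=2$ we have $q'\le q'(2-\sqrt2)<0.231$ and $2A>1/3$. Thus $1>2-0.9c$, so $c>1.1$. As $q'$ decreases on $[1.1,2]$, we get $A\le q'(1.1)<1/6$, again a contradiction.

*Finally, $\mathcal E$ strictly decreases.* The bounds on $A$, together with $q\le\min\{c/(er),1/e\}$, show that $B>0$ everywhere. By (7) it suffices to prove $\theta^2B<cB$, which reads
$$\Big(2-\frac{(r-c)^2}c\Big)q<1-2A(r+1-c).$$
For $c\ge r+1$ this follows from $2q<1$. For smaller $c$ the right side is at least $c/(r+1)$, so it is enough that
$$\Big(2-\frac{(r-c)^2}c\Big)q_{r-1}<\frac r{r+1}.$$
For $r\ge3$ the left side is below $0.542$. For $r=2$ it equals $(6c-c^2-4)e^{-c}$, whose maximum, at $c=4-\sqrt6$, is below $0.62$. Hence $\nu$ has one atom.

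#### 2) Masses

Here $F=c^2q(1-q)$ and $G=c(r-c)q$. With $a=-2A$,
$$L=c^2qB,\qquad B=1-a-q+ar/c.$$

We have $a\ge0$. This is immediate for $r=0$. For $r\ge1$, if $A>0$, slide the atoms below $r$ toward $r$, keeping their masses, and argue as before.

Also $a\le2\sup_c(c-r)q$. Thus $a\le2/e$ for $r=0$, $a\le0.62$ for $r=1$, and $a\le0.672$ for $r\ge2$. In each case $L>0$ for large $c$.

For $r=0$, the set $\{B>0\}$ is an interval. On it,
$$B\,\theta^2B-(\theta B)^2=ce^{-c}\big[(1-c)B-ce^{-c}\big]\le0,$$
because $B\le c$ and $1-c\le e^{-c}$. By (7), there is one atom.

For $r\ge1$, Lemma 3 gives $a+q<1$, so $B>0$ everywhere. Direct differentiation gives
$$W(c):=cB\,(\mathcal E-1)=a(r-c)^2+c(r-c)(1-2q)+c(1-a-q).$$
This is positive for $c\le r$, so all atoms exceed $r$.

Put $x=c-r>0$. Then $\theta^2B+\theta B=(c+x-x^2)q\le(c+\frac14)q$. Applying $-y^2\le y+\frac14$ to the last term of (7), we obtain
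$$B\,\theta\mathcal E\le2cq-\big(c-\tfrac14\big)\big(1-ax/c\big).\tag{8}$$
The subtracted term is at least $r-\frac14$, while $2cq=2(r+1)q_{r+1}\le0.8\sqrt{r+1}$. So (8) is negative for $r\ge2$, and there is one atom.

#### 3) Mass of Singletons

Let $r=1$. For $c\ge7/4$, the subtracted term in (8) is at least $(c-\frac14)(0.38+0.62/c)>1.1$, while $2cq\le8e^{-2}<1.09$. Thus $\mathcal E$ strictly decreases on $[7/4,\infty)$. It remains to exclude an atom $c_0\in(1,7/4)$.

With $\psi(c)=c^2e^{-c}$,
$$W(c)=c(2-c)+(2c-3)\psi(c)-a(3c-c^2-1).$$
At $a=0.58$ and $c=\frac32+t$, this equals $0.025+2t(\psi-\frac12)-0.42t^2$. We check that it is positive on $[1,7/4]$, using the concavity of $\psi$ there.

- For $0\le t\le\frac14$, the chord gives $\psi-\frac12\ge0.12t$. So $W\ge0.025-0.18t^2>0$.
- For $-\frac12\le t\le0$, the tangent gives $\psi-\frac12\le0.0021+0.167t$. So $W\ge0.025+0.0042t-0.086t^2>0$.

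On this interval $1\le3c-c^2-1\le5/4$. Since $W(c_0)\le0$, it follows that $0.58<a\le0.62$ and $W(c_0)>-0.05$. As $cB>a$, we get $\mathcal E(c_0)>0.91$.

Some atom $c_1$ satisfies $(c_1-1)q(c_1)\ge a/2>0.29$. The function $(c-1)q$ increases on $[1,2.15]$ and is below $0.289$ at $2.15$, so $c_1>2.15$. At $c=2.15$ we have $W<-0.1$ and $cB<0.95$. Therefore $\mathcal E(c_1)<\mathcal E(2.15)<0.9<\mathcal E(c_0)$, contrary to Lemma 2. This proves part 1.

#### 4) Number of Singletons, Infinite Alphabet

For $T=K_1$, write
$$f=F/c=e^{-c}(1-ce^{-c}),\qquad\gamma=G/c=(1-c)e^{-c}.$$
Let $\eta(c)$ be the ratio maximized in the theorem, and let $c_*$ be a maximizer. Then $(1-f)/(1-\gamma)=1-\eta(c)$. With $A=(1-\eta)/2$, this gives $f-2A\gamma\le\eta$, with equality at $c_*$ and in the limit $c\to0$. By (4),
$$V(\infty)\le\eta+A^2=(1+\eta)^2/4.$$

For $c\le\frac12$ we have $\eta(c)\le(1-e^{-c})/2<0.2<\eta(1)$. Thus $c_*>\frac12$ and $\gamma(c_*)<0.31$. Also $\eta(c)\le ce^{-c}$, so $A>0.31$. Since $\gamma(0+)=1$, we can split unit mass between $c_*$ and a point tending to zero so that $\int G\,d\nu=A$. By (4), these measures approach the upper bound.

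In (2), the best $w$ is $\min\{1,f/(2\gamma^2)\}$. It equals one for $c\ge1$, because $2(c-1)^2e^{-c}\le8e^{-3}<1-1/e$. Where it is below one, the objective is $f^2/(4\gamma^2)$. This increases with $c$, since $f/\gamma=1+c(1-e^{-c})/(1-c)$. Hence $V_1(\infty)=\max_c(f-\gamma^2)$, which is the stated formula.

#### 5) Number of Singletons, Dependence on the Alphabet

Differentiation gives
$$e^cL''(c)=c-2+(8c-4c^2-2)e^{-c}+2A(1-c)(4-c).\tag{9}$$

*Case $b\le1$.* The measure $b\delta_1$ maximizes $\int F\,d\nu$ and has $\int G\,d\nu=0$, so it is optimal.

*Case $1<b\le5/3$.* Take $\nu=b\delta_{1/b}$. Both constraints are tight, and $0<A\le\gamma(0.6)<0.22$. On $[0,1]$, the right side of (9) is at most its value $H(c)$ at $A=0.22$. On that interval,
$$H''=(24c-4c^2-26)e^{-c}+0.88<0.$$
Since $H(2/3)<-0.045$ and $|H'(2/3)|<0.044$, we get $H<0$ on $[0,1]$. So $L$ is concave there.

For $c\ge1$ we have $F'\le0$ and $-G'\le1/e$, so $L'(c)\le L'(1)=2A/e$. The tangent at $1/b$ therefore lies above $L$ everywhere, and its slope and intercept are nonnegative. By Lemma 2, $\nu$ is optimal.

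*Case $b\ge9/5$.* The supremum (2) is attained. For $b=\infty$ this was shown above, and for finite $b$ the objective vanishes as $c\to0$ or $c\to\infty$. Suppose that a maximizer $x\delta_c$ is also optimal in (1). Then $A\ge0$, so $c\le1$.

If $xc<1$, then $\lambda=0$ and $c$ maximizes $L$. Since $L<L(1)$ on $(0,1)$, this forces $c=1$ and $\mu>0$. Then $x=b>1$, which is impossible.

Thus $xc=1$ and $A=\gamma(c)$. By (9), the necessary condition $L''(c)\le0$ becomes
$$6-10c+8c^2-2c^3\le(2-c)e^c.$$
On $[0,1]$ the left side decreases and the right side increases. At $c=5/9$ the left side exceeds $2.57$ and the right side is below $2.52$. So $c>5/9$, which gives $x<b$ and $\mu=0$.

Tangency now requires $(L/c)'=0$, that is, $e^c=3-4c+2c^2$. On $[5/9,1]$ the left side exceeds $1.7$ and the right side is below $1.4$. This contradiction proves $V(b)>V_1(b)$. ∎

### C. Proof of Theorem 3

#### 1) Upper Bounds

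The equalities are in Lemma 1. By Cauchy–Schwarz, $G(c)^2\le cF(c)$. Thus a feasible atom $x\delta_c$ of mass $w=xc$ satisfies
$$V_1(b)\ge\Phi(tx\delta_c)\ge xF(c)(t-t^2w)\qquad(0\le t\le1).$$
Take $t=1$ if $w\le\frac12$, and $t=1/(2w)$ otherwise. In both cases $xF(c)\le(1+3w)V_1(b)$.

Now $\Phi(\nu)\le\int F\,d\nu$, and by Lemma 1 it suffices to bound this integral for two atoms of total mass at most one. This gives $5V_1(b)$. For $b=\infty$ one atom suffices, which gives $4V_1(\infty)$.

#### 2) Construction

Fix a smooth function $\varphi$, compactly supported in $(1,\infty)$, with $\max\varphi'=1$ and $\min\varphi'=-1$. Given $\tau\in(0,1)$ and a small $b>0$, define $\sigma>0$ by $\sigma^2b\,e^{-1}(1-e^{-1})=\tau$. Take $T=\sum_sh(N_s)$ with
$$h(j)=\sigma\,\mathbb I(j=1)+R\,\varphi(j/R).$$
For each $R$ this is a fixed statistic. We let $R\to\infty$ first, and then $b\to0$.

For $N\sim\mathrm{Poisson}(c)$, put $u(j)=R\varphi(j/R)-\varphi'(c/R)j$. If $c\le R^{3/2}$, use $|\Delta u(N)|=O((|N-c|+1)/R)$. If $c>R^{3/2}$, then $\Delta u(N)$ is bounded and vanishes outside an event of probability $O(1/c)$, by Chebyshev's inequality. The Poincaré inequality therefore gives $\mathbf{Var}[u(N)]/c\to0$, uniformly in $c$.

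Since $\varphi'(c/R)=0$ for $c\le R$, we obtain, uniformly in $c$,
$$F=\sigma^2q_1(1-q_1)+c\,\varphi'(c/R)^2+c\cdot o(1),$$
$$G=\sigma(1-c)q_1+c\,\varphi'(c/R)+c\cdot o(1).$$
The integral of the first term of $G$ has absolute value at most $\sigma b=O(\sqrt b)$. So, uniformly over feasible $\nu$, we have $\Phi=\Phi_{\rm low}+\Phi_{\rm high}+O(\sqrt b)+o(1)$, where
$$\Phi_{\rm low}=\sigma^2\int_{c\le R}q_1(1-q_1)\,d\nu\le\tau,$$
$$\Phi_{\rm high}=\int\varphi'(c/R)^2c\,d\nu-\Big(\int\varphi'(c/R)\,c\,d\nu\Big)^2\le1.$$

The second quantity depends only on the atoms above $R$. If there is just one such atom, of mass $w$, it is at most $w-w^2\le\frac14$. Hence, up to vanishing errors,
$$V_1\le\max\{\tau,\tfrac14\},\qquad V_2\le\max\{\tau+\tfrac14,1\}.$$

On the other hand, put weight $b-1/R$ at $c=1$, and mass $(1-b)/2$ at each of two points where $\varphi'(c/R)$ equals $1$ and $-1$. This measure is feasible, and its objective tends to $\tau+1$.

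The choice $\tau=\frac14$ gives the ratio 5, and $\tau=\frac34$ gives the ratio $7/4$. For $b=\infty$, take $\sigma=0$ and mass $\frac12$ at each of the two points. Then $V\ge1-o(1)$ and $V_1\le\frac14+o(1)$. ∎

### D. Proof of Theorem 4

Below, $C$ denotes absolute constants. Some statistic has positive variance, so $\Gamma_1,\Gamma_2\ge1$.

#### 1) Lower Bound

Let $D=\lfloor\log(n-1)/(14\log m)\rfloor$. We may assume that $D\ge2$, so $m$ is finite.

Consider words $w$ in the maps $x\mapsto1-kx$, for $1\le k<m$, and their inverses. Each word is an affine map of $\mathbb R$. There are at most $(2m)^D$ words of length $|w|\le D$, and their slopes have absolute value in $[m^{-D},m^D]$. With $\Lambda=20D(2m^2)^D$, define
$$\varphi(x)=\max_w\big(D-|w|-\Lambda\,|w(x)-\tfrac13|\big)_+.$$
This function has three properties.

- We have $|\varphi(x)-\varphi(1-kx)|\le1$ for $1\le k<m$, because composing with a generator or its inverse adds one letter.
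- Its Lipschitz constant is at most $\Lambda m^D\le m^{7D}\le\sqrt{n-1}$.
- We have $\varphi(1/3)=D$, and $\varphi(y)=0$ for some $y\in[1/5,1/3]$. Indeed, the set $\{\varphi>0\}$ has measure at most $(2m)^D\cdot2Dm^D/\Lambda=1/10$.

Define $h(0)=0$ and $\Delta h(j)=\varphi(j/(n-1))$ for $0\le j<n$. The Lipschitz bound gives
$$\big\|\Delta h(\mathrm{Bin}(n-1,x))-\varphi(x)\big\|_2\le\tfrac12\qquad(0\le x\le1).\tag{10}$$

Let $N_s^-$ denote the counts among the first $n-1$ draws. Replacing $X_n$ by an independent copy $X_n'$ gives
$$T-T'=\Delta h(N^-_{X_n})-\Delta h(N^-_{X_n'}).$$
For $p\in\mathcal P_1$, the first property gives $|\varphi(p_{X_n})-\varphi(p_{X_n'})|\le1$. By (10), $\|T-T'\|_2\le2$. The Efron–Stein inequality yields $\mathbf{Var}[T]\le2n$ on all of $\mathcal P_1$.

For $p=(\frac13,y,\frac23-y)$, however, (6) and (10) give
$$\mathbf{Var}[T]\ge n\,\frac y3\big(g(\tfrac13)-g(y)\big)^2\ge\frac{n(D-1)^2}{15}.$$
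Thus $\Gamma_1(n,m)\ge(D-1)^2/30$.

#### 2) Upper Bound, Nonlinear Part

By scaling, assume that $\mathbf{Var}[T]\le n$ on $\mathcal P_1$.

For $x\le1/3$, apply Lemma 4 with $k=\min\{m-1,\lfloor1/x\rfloor\}\ge2$ to get $\omega(x)\le2n/k$. For $x>1/3$, the triangle inequality for $\sum_sR_s$ under $(\frac{1-x}2,\frac{1-x}2,x)$ then gives $\omega(x)\le9n$. In both cases,
$$\omega(x)\le Cn(x+1/m).$$
By Lemma 4, the second term of (6) is at most $Cn$ for every distribution. By (5), we also have $|g'|\le C\sqrt n$ on $I=[1/10,9/10]$.

#### 3) Moves That Nearly Preserve the Slope

Apply (6) to $k$ symbols of probability $x/k$ and one of probability $1-x$. This gives $|g(x/k)-g(1-x)|\le(x(1-x))^{-1/2}$. Hence, for $0<x<1$ and $1\le k<m$,
$$|g(x)-g(1-x)|\le\frac1{\sqrt{x(1-x)}},\qquad|g(x)-g(x/k)|\le\frac2{\sqrt{x(1-x)}}.\tag{11}$$
Each of the following moves between points $x,y\in I$ therefore changes $g$ by at most $C$.

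- *Reflection:* $y=1-x$.
- *Dilation:* $y=xk'/k$ with integers $1\le k,k'<m$. Here $x/k=y/k'$, so (11) applies twice.
- *Translation:* $y=x+d/Q$ with integers $d$ and $1\le Q<m$.

To justify the last move, assume $d>0$ and put $z=x/(x+1-y)$. Then $x\le z\le y$, and
$$z=\frac Q{Q-d}\,x,\qquad1-z=\frac Q{Q-d}\,(1-y).$$
So the path $x,\ z,\ 1-z,\ 1-y,\ y$ consists of dilations and reflections within $I$.

#### 4) Oscillation of the Slope

Let $J$ be the oscillation of $g$ on $I$. We claim that
$$J\le C(1+\log n/\log m).\tag{12}$$

Suppose first that $m<13$. Reflect $x$ into $[1/2,9/10]$ if needed, and iterate $x\mapsto1-x/2$. Each iteration takes two moves and halves the distance to $2/3$. After $\lceil\log_2n\rceil$ iterations, the bound on $g'$ gives (12).

Now let $m\ge13$. Put $\beta=\lfloor(m-1)/4\rfloor-1\ge2$, or $\beta=n$ if $m=\infty$, and let $Q=4(\beta+1)<m$. Take a point $x=j/(Q\beta^t)\in I$, with integers $j$ and $t\ge1$. We show that two moves lower $t$ by one.

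The integers $d$ for which $\beta+1$ divides $j+d\beta^t$ form a residue class modulo $\beta+1$. The corresponding points $x+d/Q$ are spaced $1/4$ apart, so one of them lies in $[1/4,1/2]$. Translate to that point, and then dilate by $\beta/(\beta+1)$. The result lies in $[1/6,1/2]$ and is an integer multiple of $1/(Q\beta^{t-1})$.

At $t=0$, one translation reaches $1/2$. Thus $|g(x)-g(1/2)|\le C(t+1)$. For $t=\lceil\log n/\log\beta\rceil$, every point of $I$ is within $1/n$ of such an $x$. The bound on $g'$ now proves (12).

#### 5) Concluding the Bound

Put $\delta(x)=|g(x)-g(1/2)|$. For $x<1/10$, multiply $x$ by $m-1$ as long as the product stays below $1/10$. One further multiplication by an integer less than $m$ lands in $[1/10,1/5]$. The costs in (11) before this last step form a geometric series, so
$$\delta(x)\le J+C+C/\sqrt{mx}.$$
For $x>9/10$, use the reflection bound in (11). Altogether, for all $0<x<1$,
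$$x(1-x)\delta(x)^2\le C(1+J^2)x+C/m.$$
Every distribution therefore satisfies
$$\mathbf{Var}[g(p_{X_1})]=\frac12\sum_{s\ne t}p_sp_t\big(g(p_s)-g(p_t)\big)^2\le2\sum_sp_s(1-p_s)\delta(p_s)^2\le C(1+J^2).$$
Together with (6), step 2 and (12), this proves the upper bound on $\Gamma_1$.

Finally, suppose that $\mathbf{Var}[T]\le n$ on $\mathcal P_2$. For $x,y\in[1/4,9/20]$, the distribution $(x,y,1-x-y)$ belongs to $\mathcal P_2$, so (6) gives $|g(x)-g(y)|\le4$. Every point of $I$ reaches this interval by at most one reflection and one halving. Hence $J\le C$, and $\Gamma_2\le C$. ∎

## V. Conclusion

To leading order, Uniform–Dirac mixtures maximize the variance of every fixed occupancy count or mass except the number of singletons. They are within a sharp factor of 5 for fixed combinations, and within a sharp order $(1+\log n/\log m)^2$ for arbitrary combinations of counts on at least three symbols.

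Two questions remain open here. We have not decided the singleton case for $5/3<m/n<9/5$, nor whether $7/4$ is the worst loss of two uniform components for fixed statistics.
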